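# A Comparison Proof of the Hessian Lower Bound behind Double Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Lucchi, Hofmann and Schölkopf (2022) explain double descent in finite-width neural networks through a lower bound on the population risk. The bound is inversely proportional to the smallest non-zero eigenvalue of the training Hessian. Their proof passes through influence functions, a trace formula and a matrix trace inequality. We obtain the same bound, with the same constant, by adding two one-dimensional Taylor inequalities. The estimator is never differentiated and no matrix is inverted. The argument also bounds the second-order remainder that the original proof discards, and which cannot in general be removed. Separately, we derive the double descent consequence without invoking any limit theorem for random matrices.

## 1 Introduction

As a model grows, its test loss may peak where it first fits the training data and then fall again. This is known as double descent (Belkin et al., 2019), and it is well understood for linear and random-feature regression (Hastie et al., 2022; Mei & Montanari, 2022). For finite-width networks, the main theorem of Singh et al. (2022, Theorem 4) ties the peak to one eigenvalue of the Hessian at the optimum.

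Their proof differentiates the trained parameters with respect to the weight of a new sample. It converts the result into a trace involving the inverse Hessian, applies an inequality of Fang et al. (1994), and finally drops every eigenvalue but one. Since a single eigenvalue survives, we look for a proof that only visits a single direction.

Compare the minimizers obtained with and without the new sample. Move each a little along the relevant eigenvector, and use it as a competitor in the *other* minimization problem. When the two resulting inequalities are added, the training loss cancels and the bound remains.

**Contributions**

- Section 3.1: We prove the main theorem by this comparison, and add a finite-sample form with an explicit remainder. The entire proof of the main theorem is Appendix A.1.
- Section 3.2: We deduce the double descent bound (Singh et al., Theorem 5), with its unspecified constant equal to 1. The main theorem does not depend on this part.

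## 2 Setup and background

Samples $z=(x,y)$ are drawn from a distribution $\mathcal D$. The model $f_\theta(x)$ has one output and parameters $\theta\in\mathbb R^p$. The loss $\ell_z(\theta)=\ell(f_\theta(x),y)$ is twice continuously differentiable in $\theta$, as the original influence-function derivation also requires. We write $\mathcal L=\mathbb E_z\,\ell_z$ for the population risk and $\mathcal L_S$ for the average loss on a training set $S$ of size $n$. Risks and covariances are assumed finite.

Let $\theta^\star$ be a local minimizer of $\mathcal L_S$. Fix a closed ball $U$, with centre $\theta^\star$ and radius $\rho>0$, on which $\mathcal L_S\ge\mathcal L_S(\theta^\star)$. The Hessian $H=\nabla^2\mathcal L_S(\theta^\star)$ is positive semi-definite, and $\lambda_r$ denotes its smallest non-zero eigenvalue.

**Adding one sample.** For $\lambda>0$ and $0<\epsilon<1$, put

$$
F(\theta)=\mathcal L_S(\theta)+\tfrac\lambda2\|\theta-\theta^\star\|^2,\qquad
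\theta_{\epsilon,z}\in\operatorname*{arg\,min}_{U}\big[(1-\epsilon)F+\epsilon\,\ell_z\big],\qquad
\widetilde{\mathcal L}_\epsilon=\mathbb E_z\,\ell_z(\theta_{\epsilon,z}).
$$

Any measurable choice of minimizers is allowed. The penalty replaces $H$ by $H+\lambda I$, which is the external regularization of Singh et al. (see Bae et al., 2022, for this correspondence). The weight $\epsilon=1/(n+1)$ amounts to training on $S\cup\{z\}$. For this weight, $\widetilde{\mathcal L}_\epsilon$ is their 'one-sample training loss' $\widetilde{\mathcal L}_S$.

## 3 Lower bound on the population risk

### 3.1 Lower bound

Let $\sigma_z=\partial_f\ell(f_{\theta^\star}(x),y)$, so that $\nabla\ell_z(\theta^\star)=\sigma_z\nabla f_{\theta^\star}(x)$.

**Assumption 1.** The event $\sigma_z^2>0$ has probability $\alpha>0$.

Let $\widetilde{\mathcal D}$ be $\mathcal D$ conditioned on this event, and let $\sigma^2_{\min}$ be the essential infimum of $\sigma_z^2$ under $\widetilde{\mathcal D}$. Set $\widetilde C(\theta)=\mathbb E_{\widetilde{\mathcal D}}[\nabla f_\theta(x)\nabla f_\theta(x)^\top]$.

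> **Theorem 1** (Singh et al., 2022, Theorem 4). Under Assumption 1, for every $\lambda>0$,
> $$
> \liminf_{\epsilon\downarrow0}\frac{\mathcal L(\theta^\star)-\widetilde{\mathcal L}_\epsilon}{\epsilon}\ \ge\ \frac{\sigma^2_{\min}\,\alpha\,\lambda_{\min}(\widetilde C(\theta^\star))}{\lambda_r+\lambda}. \tag{1}
> $$
> That is, to first order in the weight $\epsilon=1/(n+1)$ and in the limit $\lambda\to0$,
> $$
> \mathcal L(\theta^\star)\ \ge\ \widetilde{\mathcal L}_S+\Gamma,\qquad
> \Gamma:=\frac1{n+1}\,\frac{\sigma^2_{\min}\,\alpha\,\lambda_{\min}(\widetilde C(\theta^\star))}{\lambda_r}. \tag{2}
> $$

**Remark (first order).** The original theorem has this same first-order meaning: a note after its proof says that the $O(n^{-2})$ terms are ignored.

The convention is necessary. Take $f_\theta=\theta$, the loss $\frac12(\theta-y)^2$, labels $y=\pm1$, a balanced training set and $\lambda=0$. Then $\theta^\star=0$, and retraining gives $y/(n+1)$. Thus $\Gamma=\frac1{n+1}$, whereas
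$$
\mathcal L(\theta^\star)-\widetilde{\mathcal L}_S=\frac1{n+1}-\frac1{2(n+1)^2}.
$$
When the derivatives are bounded, our proof controls the discarded term.

> **Corollary 2.** Suppose that, on $U$ and for all $z$, the quantities $\|\nabla\ell_z\|$, $\|\nabla^2\ell_z\|_2$ and the Lipschitz constant of $\nabla^2\ell_z$ are at most $M$. Let $\lambda\ge0$, and let $\mu>0$ satisfy $F(\theta)-F(\theta^\star)\ge\frac\mu2\|\theta-\theta^\star\|^2$ on $U$. (If $\lambda>0$, then $\mu=\lambda$ works.) For $n+1\ge5M/(\mu\rho)$,
> $$
> \mathcal L(\theta^\star)\ \ge\ \widetilde{\mathcal L}_S+\frac1{n+1}\,\frac{\sigma^2_{\min}\,\alpha\,\lambda_{\min}(\widetilde C(\theta^\star))}{\lambda_r+\lambda}-\frac{5M^3(M+\mu)}{\mu^3(n+1)^2}.
> $$

**Remark (the numerator).** Here $\lambda_{\min}$ is the smallest eigenvalue, as in the trace inequality of the original proof. We in fact obtain the quantity $u^\top\widetilde C(\theta^\star)u$ in its place, where $u$ is a unit eigenvector of $H$ for $\lambda_r$. So the smallest *non-zero* eigenvalue may be used whenever $u$ lies in the range of $\widetilde C(\theta^\star)$.

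Without a proviso, that variant is false. Take $f_\theta(x)=\theta^\top x$ and the squared loss, with labels $\pm1$ at $x=e_1$ and label $0$ at $x=e_2$. Place two thirds of $S$ at $e_1$, with balanced labels, and the rest at $e_2$. As $\lambda\to0$, the left side of (1) tends to $3\alpha/2$, while the variant would demand $3\alpha$.

### 3.2 Double descent behaviour

We now take the squared loss and let $n,p\to\infty$ with $p/n\to\gamma\in(0,\infty)$. We condition on the initialization $\theta^0$. Write
$$
C^S(\theta)=\frac1n\sum_{i=1}^n\nabla f_\theta(x_i)\nabla f_\theta(x_i)^\top,\qquad
C_0=\mathbb E_{\mathcal D}\big[\nabla f_{\theta^0}(x)\nabla f_{\theta^0}(x)^\top\big],
$$
and let $\lambda^+_{\min}$ denote the smallest non-zero eigenvalue.

**Assumption 2.** The functional Hessian vanishes at the optimum, that is, $H=C^S(\theta^\star)$.

**Assumption 3.** There are $A,B>0$ such that $\lambda_{\min}(\widetilde C(\theta^\star))\ge A\,\lambda_{\min}(\widetilde C(\theta^0))$ and $\lambda^+_{\min}(C^S(\theta^\star))\le B\,\lambda^+_{\min}(C^S(\theta^0))$.

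**Assumption 4.** The matrix $C_0$ is invertible, and almost surely $C^S(\theta^0)$ has rank $\min(n,p)$ for all large $n$. The i.i.d. vectors $\xi_i=C_0^{-1/2}\nabla f_{\theta^0}(x_i)$ satisfy $\mathbb E\exp((v^\top\xi_i)^2/\psi^2)\le2$ for all unit vectors $v$, with $\psi$ independent of $n$.

**Note on the assumptions.** These are the assumptions of Singh et al. in the form that their proof uses. Invertibility enters there when the Jacobians are whitened. Full rank enters when the smallest non-zero eigenvalue is identified with the bottom eigenvalue of the covariance or Gram matrix.

> **Theorem 3.** Under Assumptions 1–4, put $\beta=\dfrac{\sigma^2_{\min}\,\alpha\,A\,\lambda_{\min}(\widetilde C(\theta^0))}{B\,\|C_0\|_2}$. Almost surely, the term $\Gamma$ in (2) satisfies the following.
>
> (a) If $\gamma\ne1$, then $\Gamma\ge(1-o(1))\,\beta/(\sqrt n-\sqrt p)^2$.
>
> (b) If $p=n$, then $\Gamma\ge\omega_n\beta$ with $\omega_n\to\infty$. In particular, $\Gamma$ diverges if $\beta$ stays bounded away from zero.

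**Takeaways.** This is the bound in Theorem 5 of Singh et al. with $c=1$. It requires an *upper* estimate on a least singular value. The original proof cites Vershynin (2010), whose estimate for independent sub-Gaussian vectors bounds that value from below. We prove the required direction in Appendix A.3.

## 4 Discussion

**Summary.** The main theorem needs only the minimality of two points and the curvature along one direction. The influence formula, the trace expansion and the trace inequality can all be dispensed with. The retrained parameters need not be unique or differentiable in $\epsilon$. Retraining cannot increase the loss on the added sample, so Fatou's lemma justifies the averaging without any domination hypothesis.

**Related theoretical work.** The add-one-in framework and the bounds in Theorems 1 and 3 are due to Singh et al. (2022). The closest later work we know is Kempkes et al. (2026), who apply the same trace-based bound to quantum circuits, also up to $O(n^{-2})$. We know of no earlier proof by another route.

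The idea behind Lemma 4 is borrowed from optimization. It is a one-direction version of the classical proof that gradients of smooth convex functions are co-coercive (Nesterov, 2004, Theorem 2.1.5). Richards & Rabbat (2021) and Richards & Kuzborskij (2021) adapt that proof to study the stability of gradient descent.

Lemma 5(a) carries the exchangeability argument for leverage scores of Mourtada (2019) over to a shifted matrix. Lemma 5(b) uses the test vector of Rudelson & Vershynin (2008) and the negative second moment identity of Tao & Vu (2010). For matrices with i.i.d. entries, sharper results are classical (Bai & Yin, 1993; Rudelson & Vershynin, 2008).

**Limitations and directions for future work.** As in the original proof, the divergence concerns the first-order term $\Gamma$. The remainder in Corollary 2 deteriorates as the curvature vanishes, so we do not claim that the exact risk diverges. It remains to find conditions on a nonlinear network under which it does.

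## A Omitted proofs

### A.1 Lower bound on the population risk

**Lemma 4.** Let $P$ and $Q=P+h$ be $C^2$ functions, minimized over $U$ at interior points $a$ and $b$ respectively. Let $w$ be a vector with $a-w,\,b+w\in U$. Suppose that $w^\top\nabla^2Q\,w\le\Lambda$ on the segment $[a,a-w]$, and that $w^\top\nabla^2P\,w\le\Lambda$ on $[b,b+w]$. Then
$$
h(a)-h(b)\ \ge\ w^\top\big(\nabla h(a)+\nabla h(b)\big)-\Lambda .
$$

*Proof.* Since $\nabla P(a)=\nabla Q(b)=0$, we have $\nabla Q(a)=\nabla h(a)$ and $\nabla P(b)=-\nabla h(b)$. Minimality and Taylor's theorem give
$$
\begin{aligned}
Q(b)&\le Q(a-w)\le Q(a)-w^\top\nabla h(a)+\Lambda/2,\\
P(a)&\le P(b+w)\le P(b)-w^\top\nabla h(b)+\Lambda/2 .
\end{aligned}
$$
Add the two lines. ∎

**Proof of Theorem 1.** Fix $z$. Take $P=(1-\epsilon)F$, $h=\epsilon\ell_z$, $a=\theta^\star$ and $b=\theta_{\epsilon,z}$, and let $\Delta=\ell_z(a)-\ell_z(b)$. The inequality $Q(b)\le Q(a)$ gives
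$$
\epsilon\Delta\ \ge\ P(b)-P(a)\ \ge\ (1-\epsilon)\tfrac\lambda2\|b-a\|^2. \tag{3}
$$
Hence $\Delta\ge0$. As $\ell_z$ is bounded on $U$, it also follows that $b\to a$ when $\epsilon\to0$.

Let $u$ be a unit eigenvector of $H$ for $\lambda_r$. At $a$ and along $u$, the function $F$ has curvature $\kappa=\lambda_r+\lambda$, and $\ell_z$ has slope $g=\sigma_z\,u^\top\nabla f_{\theta^\star}(x)$. For small $\epsilon$, apply Lemma 4 with $w=\epsilon(g/\kappa)u$ and divide by $\epsilon^2$. Both segments shrink to $a$, so
$$
\frac\Delta\epsilon\ \ge\ \frac g\kappa\,\big(2g+o(1)\big)-\frac{g^2}{\kappa^2}\,\big(\kappa+o(1)\big)=\frac{g^2}{\kappa}+o(1). \tag{4}
$$
Now average over $z$. Since $\Delta\ge0$, Fatou's lemma shows that the left side of (1) is at least $\mathbb E g^2/\kappa$. Finally,
$$
\mathbb E g^2\ \ge\ \sigma^2_{\min}\,\alpha\;u^\top\widetilde C(\theta^\star)u\ \ge\ \sigma^2_{\min}\,\alpha\,\lambda_{\min}(\widetilde C(\theta^\star)). \tag{5}
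$$
This proves (1). ∎

**Note.** Singh et al. express the first-order coefficient as $\operatorname{Tr}\big((H+\lambda I)^{-1}\,\mathbb E[\nabla\ell_z\nabla\ell_z^\top]\big)$, evaluated at $\theta^\star$. A reader who takes this as its definition needs only (5) and the inequality $(H+\lambda I)^{-1}\succeq uu^\top/\kappa$.

### A.2 The finite-sample remainder

**Proof of Corollary 2.** We bound the two $o(1)$ terms in (4) at $\epsilon=1/(n+1)\le\frac12$.

Inequality (3) holds with $\mu$ in place of $\lambda$, and $\Delta\le M\|b-a\|$. Hence $\|b-a\|\le4M\epsilon/\mu<\rho$. Also $\kappa\ge\mu$, so $|g|/\kappa\le M/\mu$. Both segments therefore lie within distance $5M\epsilon/\mu\le\rho$ of $a$, and Lemma 4 applies.

Along $u$, the slope of $\ell_z$ at $b$ differs from $g$ by at most $4M^2\epsilon/\mu$. The curvatures of $P$ and $Q$ on the segments are at most $\kappa+(5M^2/\mu+M)\epsilon$. Thus
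$$
\frac\Delta\epsilon\ \ge\ \frac{g^2}\kappa-\frac{4M^3}{\mu^2}\,\epsilon-\frac{M^2}{\mu^2}\Big(\frac{5M^2}\mu+M\Big)\epsilon
=\frac{g^2}\kappa-\frac{5M^3(M+\mu)}{\mu^3}\,\epsilon .
$$
Take expectations and use (5). ∎

### A.3 Double descent behaviour

Let $\xi_1,\xi_2,\dots\in\mathbb R^p$ be i.i.d. as in Assumption 4. Then $\mathbb E\,\xi_i\xi_i^\top=I$, and $\mathbb E(v^\top\xi_i)^4\le4\psi^4$ for unit $v$. Put $Z_k=[\xi_1\cdots\xi_k]$ and $W_k=Z_kZ_k^\top$. Let $\nu_k$ be the $\min(k,p)$-th largest eigenvalue of $W_k$.

**Lemma 5.** Almost surely: (a) $\limsup\nu_n/n\le(1-\sqrt\gamma)^2$; (b) if $p=n$, then $\nu_n\to0$.

*Proof.* For a threshold $t>0$, let $E_k=\{\nu_k>t\}$. By eigenvalue interlacing, $E_{k+1}\subseteq E_k$ when $k<p$, and $E_k\subseteq E_{k+1}$ when $k\ge p$. By Borel–Cantelli, it suffices to show that $\mathbb P(E_n)$ is summable in $n$ for each of the thresholds below.

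**(a)** Fix $t_0>(1-\sqrt\gamma)^2$. Choose $s_0<t_0$ strictly between $(1-\sqrt\gamma)^2$ and $(1+\sqrt\gamma)^2$, so that $2\sqrt{s_0}>|s_0+1-\gamma|$. By continuity there are $\delta\in(0,1)$ and $\eta>0$ with
$$
2\sqrt{s_0x}-|s_0+x-\gamma|\ge\eta\qquad\text{whenever }|x-1|\le\delta. \tag{6}
$$
Set $s=s_0n$, $t=t_0n$ and $m=\lfloor\delta n\rfloor$. If $p>n$, consider the indices $n-m\le k<n$. If $p\le n$, consider $n\le k<n+m$.

For such $k$, write $G=E_k\cap E_{k+1}$ and $J=E_k\cup E_{k+1}$. We claim that $\mathbb P(G)\le(1-c)\,\mathbb P(J)$ for large $n$, with $c>0$ independent of $n$ and $k$. The events are nested, so chaining this claim gives $\mathbb P(E_n)\le(1-c)^m$, as required.

To prove the claim, assume $\mathbb P(J)>0$. Let $q=1-\mathbb P(G\mid J)$ and $\mathbb E'=\mathbb E[\,\cdot\mid J]$. Define $R_j=(W_j-sI)^{-1}$ on $E_j$, and $R_j=0$ elsewhere. On $E_j$ every eigenvalue of $W_j$ is zero or exceeds $t$, so $\|R_j\|_2=O(1/n)$. With $\xi=\xi_{k+1}$, put
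$$
a=1+\xi^\top R_k\xi,\qquad b=1-\xi^\top R_{k+1}\xi,\qquad X=sa+(k+1)b .
$$

*Size of $X$ on $G$.* On $G$, the rank-one determinant formula gives
$$
a=\frac{\det(W_{k+1}-sI)}{\det(W_k-sI)}=\frac1b .
$$
The sign of $\det(W_j-sI)$ on $E_j$ is $(-1)^{p-\min(j,p)}$, which is not random. So $X$ has a fixed sign on $G$, and the AM–GM inequality gives $|X|\ge2\sqrt{s(k+1)}$ there.

*Mean of $X$.* Both $R_k$ and $R_{k+1}$ vanish outside $J$. Independence gives $\mathbb E'[\xi^\top R_k\xi]=\mathbb E'\operatorname{Tr}R_k$. Exchangeability gives
$$
(k+1)\,\mathbb E'[\xi^\top R_{k+1}\xi]=\mathbb E'\operatorname{Tr}(W_{k+1}R_{k+1})=p\,\mathbb P(E_{k+1}\mid J)+s\,\mathbb E'\operatorname{Tr}R_{k+1}.
$$
On $G$, interlacing yields $|\operatorname{Tr}R_k-\operatorname{Tr}R_{k+1}|\le\frac1s+\frac1{t-s}$. Elsewhere, both traces are $O(1)$. Therefore
$$
\mathbb E'X=s+k+1-p+O(1+nq).
$$

*Second moment of $X$.* We have $\mathbb E'a^2=O(1)$, because $\xi$ is independent of $R_k$ and $\mathbb E\|\xi\|^4=O(n^2)$. Next, $1-b$ is a diagonal entry of $Z_{k+1}^\top R_{k+1}Z_{k+1}$, whose eigenvalues lie in $[0,t/(t-s)]$. Hence $\mathbb E'X^2=O(n^2)$. By Cauchy–Schwarz, the event $J\setminus G$ contributes $O(n\sqrt q)$ to $\mathbb E'X$.

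Combining the three estimates,
$$
2\sqrt{s(k+1)}\,(1-q)\ \le\ \big|\mathbb E'[X\mathbf 1_G]\big|\ \le\ |s+k+1-p|+O(1+n\sqrt q).
$$
Divide by $n$ and apply (6) with $x=(k+1)/n$. This gives $\eta\le o(1)+O(\sqrt q)$ uniformly in $k$, which proves the claim.

**(b)** Fix a constant $t>0$ and set $m=\lfloor n^{1/8}\rfloor$. For $i\le j$, let $d_{j,i}$ be the distance from $\xi_i$ to the span of the other columns of $Z_j$. Let $N$ be the event that, for some $n-m\le j\le n$ and $i\le j$, both $E_j$ and $d_{j,i}^2>n^{1/4}$ hold.

That span is independent of $\xi_i$, and on $E_j$ it has codimension at most $m+1$. A union bound over $i$, $j$ and an orthonormal basis of its orthogonal complement gives
$$
\mathbb P(N)\le2n(m+1)^2\exp\!\Big(-\frac{n^{1/4}}{(m+1)\psi^2}\Big)=O(n^{-3}).
$$

For $n-m\le k<n$, let $v=Z_k^\dagger\xi_{k+1}$ and $Y=\|v\|^2=\xi_{k+1}^\top W_k^\dagger\xi_{k+1}$, where $\dagger$ denotes the pseudo-inverse. On $E_{k+1}\setminus N$ we have
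$$
tY\le\|\xi_{k+1}-Z_kv\|^2=d_{k+1,k+1}^2\le n^{1/4},\qquad
\operatorname{Tr}W_k^\dagger=\sum_{i\le k}d_{k,i}^{-2}\ge kn^{-1/4}.
$$
The first chain follows by applying $Z_{k+1}$ to the vector $(-v,1)$. The second holds because the $d_{k,i}^{-2}$ are the diagonal entries of $(Z_k^\top Z_k)^{-1}$. For large $n$, they force $Y\le\frac12\operatorname{Tr}W_k^\dagger$.

On the other hand, condition on any $Z_k$ for which $E_k$ holds. Then $Y$ has mean $\operatorname{Tr}W_k^\dagger>0$. By Minkowski's inequality in an eigenbasis of $W_k$, its second moment is at most $4\psi^4(\operatorname{Tr}W_k^\dagger)^2$. The Paley–Zygmund inequality, $\mathbb P(Y>\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$, now gives
$$
\mathbb P(E_{k+1})\le\Big(1-\frac1{16\psi^4}\Big)\mathbb P(E_k)+\mathbb P(N).
$$
Iterating, $\mathbb P(E_n)\le(1-\frac1{16\psi^4})^m+m\,\mathbb P(N)$, which is summable. ∎

**Proof of Theorem 3.** We have $C^S(\theta^0)=\frac1nC_0^{1/2}W_nC_0^{1/2}$. Almost surely for large $n$, Assumptions 2–4 and the min–max principle give
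$$
\lambda_r\ \le\ B\,\lambda^+_{\min}(C^S(\theta^0))\ \le\ B\,\|C_0\|_2\,\nu_n/n .
$$
Together with the first inequality of Assumption 3, this yields $\Gamma\ge\frac n{n+1}\,\beta/\nu_n$. Part (a) follows from Lemma 5(a), since $n(1-\sqrt\gamma)^2\sim(\sqrt n-\sqrt p)^2$ when $\gamma\ne1$. Part (b) follows from Lemma 5(b). ∎
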